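\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\diag}{\operatorname{diag}}

\title{An elementary proof of the equivalence between LPV models with
recognizable parameter dependence and their LFT models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petreczky, Alkhoury and Merc\`ere associate a Linear Fractional
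Transformation (LFT) with each discrete-time Linear Parameter-Varying (LPV)
model whose matrices are affine in a recognizable function $\psi$ of the
scheduling variable. Their theorem states that this construction preserves
trajectories, and that it preserves input-output equivalence and minimality
in both directions. We give a short, self-contained proof in their setting:
the components of $\psi$ and the constant $1$ are linearly independent, and
one realization of $\psi$ is used for all models. The proof reads both the
LPV model and the LFT as a switched system whose modes are words.
\end{abstract}

\section{Introduction}

Linear Parameter-Varying (LPV) models are a common outcome of system
identification, while many methods of robust control require a Linear
Fractional Transformation (LFT). Petreczky, Alkhoury and Merc\`ere
\cite{PAM} gave a conversion for functional affine LPV (FALPV) models. The
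matrices of such a model are affine in a function $\psi$, which is assumed
to have a stable LFT realization. Their main result \cite[Theorem 1]{PAM}
says that the conversion respects trajectories, input-output equivalence
and minimality.

We give a simpler proof of all three assertions. Opening the delay loop of
an LFT leaves a system matrix for each word in the scheduling letters. We
regard these matrices as the modes of a switched system. The statement on
equivalence then reduces to the fact that a multilinear map is determined
by its values on a spanning set. Both directions of the statement on
minimality follow from one comparison of dimensions.

\textbf{Motivation.}
The theorem is what makes the LFT handed to a design method independent of
the choice of a minimal LPV model. Its proof in \cite{PAM} passes between
two realization theories, one for LPV models and one for LFTs. The proof
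below needs only linear algebra and the Neumann series, and quotes no
theorem from either theory.

\textbf{Related work.}
The affine case is \cite[Theorem 4]{APM}. The only earlier proof of the
general case that we know is that of \cite{PAM}, which relies on
\cite{PTM,BD,BGM}. From \cite{PAM} we keep the Kronecker product
realization, the substitution that proves the first assertion, the
splitting of words at the delay letter, and the use of linear independence
to obtain a spanning set. Lemma~\ref{lem:compress} is a form of the
classical reduction argument of Sch\"utzenberger and Kalman \cite{Sch,Kal};
see \cite{Son,PBS} for state-affine and switched systems. Affine LPV models
were related to switched systems in \cite{PMT}, and LFTs to representations
of formal power series in \cite{Beck}. Lemma~\ref{lem:wellposed} is a
variant of the fact that minimal realizations inherit stability \cite{BD}.
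Our contribution is to use whole words as modes, and to compare the
associated LFT directly with an arbitrary equivalent one.

\section{Definitions and problem formulation}

\textbf{Notation.}
Let $\PP=[-1,1]^d$. Let $W$ be the set of words over $\{1,\dots,d\}$,
including the empty word $\epsilon$. For $\nu=i_1\cdots i_k$ and
$\p\in\PP$, put $\p^\nu=\p_{i_1}\cdots\p_{i_k}$, with $\p^\epsilon=1$. In a
series indexed by $W$, words of equal length are summed first. Dimensions
of state spaces and of their blocks may be zero.

\subsection{Functional affine LPV models}

Fix $\psi=(\psi_1,\dots,\psi_N)^T:\PP\to\R^N$ and put $\psi_0=1$. As in
\cite{PAM}, we assume throughout that $\psi_0,\dots,\psi_N$ are linearly
independent. An \emph{FALPV model} $\Sigma$ is a system
\begin{equation}\label{eq:lpv}
\begin{bmatrix}x(t+1)\\y(t)\end{bmatrix}
=\sum_{l=0}^N\psi_l(p(t))\,S_l\begin{bmatrix}x(t)\\u(t)\end{bmatrix},
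\quad t\ge0,
\end{equation}
with scheduling signal $p(t)\in\PP$ and constant real matrices
\[
S_l=\begin{bmatrix}\mathcal A_l&\mathcal B_l\\
\mathcal C_l&\mathcal D_l\end{bmatrix}.
\]
Its \emph{dimension} $\dim\Sigma$ is that of $x(t)$, and its
\emph{solutions} are the tuples $(x,y,u,p)$ satisfying \eqref{eq:lpv}. Two
models are \emph{input-output equivalent} if, started at $x(0)=0$, they
give the same $y$ for all $(u,p)$. A model is \emph{minimal} if no
equivalent model has smaller dimension.

\subsection{Linear fractional representations}

An \emph{LFT} over a finite alphabet is a quadruple of matrices
$L=(\sA,\sB,\sC,\sD)$ whose state coordinates are divided into consecutive
blocks, one for each letter. Its \emph{dimension} is the size of $\sA$. We
write $E_i$ for the coordinate projection onto block $i$ of the LFT at
hand.

\begin{Definition}
The \emph{formal input-output map} of $L$ is given by $Y_L(\epsilon)=\sD$
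and
\begin{equation}\label{eq:formal}
Y_L(i_1\cdots i_k)=\sC E_{i_k}\sA E_{i_{k-1}}\cdots\sA E_{i_1}\sB .
\end{equation}
We call $L$ a \emph{realization} of $Y_L$. Realizations of the same map are
\emph{formally input-output equivalent}, and those of least dimension are
\emph{minimal}.
\end{Definition}

For an LFT over $\{1,\dots,d\}$ and $\p\in\PP$, put
$\Delta_\p=\sum_i\p_iE_i$. If $(\sA\Delta_\p)^k\to0$, then $\sA\Delta_\p$
has spectral radius less than one, and the Neumann series gives
\begin{equation}\label{eq:neumann}
\sD+\sC\Delta_\p(I-\sA\Delta_\p)^{-1}\sB=\sum_{\nu\in W}Y_L(\nu)\p^\nu .
\end{equation}
The LFT is \emph{stable} if $\sA^T\Pi\sA<\Pi$ for some block diagonal
$\Pi>0$. In that case $\|\sA\|<1$ and $\|\Delta_\p\|\le1$ with respect to
the norm $(x^T\Pi x)^{1/2}$, so $(\sA\Delta_\p)^k\to0$ for all $\p\in\PP$.

\section{From an FALPV model to an LFT}

We recall the construction of \cite{PAM}.

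\begin{Definition}
The function $\psi$ is \emph{recognizable} if some minimal and stable LFT
$M=(F,G,H,0)$ over $\{1,\dots,d\}$ satisfies
$\psi(\p)=H\Delta_\p(I-F\Delta_\p)^{-1}G$ on $\PP$.
\end{Definition}

Fix one such $M$, to be used for all models. Let $s_1(\nu),\dots,s_N(\nu)$
be the entries of $Y_M(\nu)$. Put $s_0(\epsilon)=1$, and $s_0(\nu)=0$ for
$\nu\ne\epsilon$. By \eqref{eq:neumann},
\begin{equation}\label{eq:series}
\psi_l(\p)=\sum_{\nu\in W}s_l(\nu)\p^\nu,\qquad l=0,\dots,N.
\end{equation}
For a model $\Sigma$, define
\[
S_\Sigma(\nu)=\sum_{l=0}^N s_l(\nu)S_l,\qquad \nu\in W.
\]

\begin{Lemma}\label{lem:wellposed}
The map $S_\Sigma$ has an LFT realization. If $(\cF,\cG,\cH,S_0)$ is a
minimal one and $\p\in\PP$, then $I-\cF\Delta_\p$ is invertible and
\begin{equation}\label{eq:static}
S_0+\cH\Delta_\p(I-\cF\Delta_\p)^{-1}\cG=\sum_{l=0}^N\psi_l(\p)S_l .
\end{equation}
\end{Lemma}

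Choose any minimal realization $(\cF,\cG,\cH,S_0)$ of
$S_\Sigma$.\footnote{A particular minimal realization is chosen in
\cite{PAM}. There the term $l=0$ is left out of $S_\Sigma$, which affects
only the feedthrough matrix, and the blocks of $\M(\Sigma)$ are numbered
from $1$.} Split the columns of $\cG$ into $\cG_x,\cG_u$ and the rows of
$\cH$ into $\cH_x,\cH_y$, conformably with $S_0$. The \emph{associated LFT}
$\M(\Sigma)$ has alphabet $\{0,\dots,d\}$ and matrices
\begin{equation}\label{eq:assoc}
\left[\begin{array}{c|c}\sA&\sB\\\hline\sC&\sD\end{array}\right]
=\left[\begin{array}{cc|c}
\mathcal A_0&\cH_x&\mathcal B_0\\
\cG_x&\cF&\cG_u\\\hline
\mathcal C_0&\cH_y&\mathcal D_0\end{array}\right].
\end{equation}
Block $0$ has size $\dim\Sigma$, and the other blocks are those of $\cF$.

The uncertainty $\Delta(p)$ of a scheduling signal $p$ acts as the unit
delay on block $0$ and as multiplication by $p_i(t)$ on block $i\ge1$.
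Write $x$ for the signal leaving the delay, whose initial content is
$x(0)$, and $\tilde z$ for the signal entering the other blocks. As in
\cite[eq.~(13)]{PAM}, we call $(z,y,u)$, with $z=(x^T,\tilde z^T)^T$, a
\emph{solution of $\M(\Sigma)$ for $\Delta(p)$} if for all $t\ge0$
\begin{align}
\begin{bmatrix}x(t+1)\\y(t)\end{bmatrix}
&=S_0\begin{bmatrix}x(t)\\u(t)\end{bmatrix}+\cH\Delta_{p(t)}\tilde z(t),
\label{eq:loop1}\\
\tilde z(t)
&=\cG\begin{bmatrix}x(t)\\u(t)\end{bmatrix}+\cF\Delta_{p(t)}\tilde z(t).
\label{eq:loop2}
\end{align}

\begin{Theorem}[Main result of \cite{PAM}]\label{th:main}
Let $\psi$ be recognizable, with $1,\psi_1,\dots,\psi_N$ linearly
independent. Let $\Sigma,\hat\Sigma$ be FALPV models whose associated LFTs
are built from the same realization $M$ of $\psi$.
\begin{enumerate}
\item For each solution $(x,y,u,p)$ of $\Sigma$, the LFT $\M(\Sigma)$ has
exactly one solution $(z,y,u)$ for $\Delta(p)$ with $z$ of the form
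$(x^T,\tilde z^T)^T$.
\item $\Sigma$ and $\hat\Sigma$ are input-output equivalent if and only if
$Y_{\M(\Sigma)}=Y_{\M(\hat\Sigma)}$.
\item $\M(\Sigma)$ is minimal if and only if $\Sigma$ is.
\end{enumerate}
\end{Theorem}

\begin{Remark}[The choice of $M$]
The proof in \cite{PAM} also uses one $M$ for both models, and Part 2
requires this. For $\psi(\p)=\p_1\p_2$, the map $Y_M$ can be supported on
the word $12$ or on the word $21$. The static model $y=p_1p_2u$ then yields
two formally inequivalent LFTs; compare \cite[Remark 4]{PAM}.
\end{Remark}

\begin{Remark}[Comparison with the existing proof]
In \cite[Lemmas 5--9]{PAM}, products of LFT matrices are expanded in
products of FALPV matrices. The latter are recovered from the former by
interpolation and passage to a limit. These expansions transfer Markov
parameters and rank conditions, and the minimality criteria of
\cite{PTM,BD} finish the argument. The proof below needs neither the
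expansions nor a rank test for $\M(\Sigma)$. It also shows that minimality
of $\M(\Sigma)$ implies that of $\Sigma$, a direction which is stated in
\cite{PAM} but not written out in the proof there.
\end{Remark}

\section{Proofs}

\begin{Notation}
A \emph{switched system} with state space $\R^n$ is a family of matrices
\[
S(\omega)=\begin{bmatrix}A(\omega)&B(\omega)\\
C(\omega)&D(\omega)\end{bmatrix},\qquad A(\omega)\in\R^{n\times n},
\]
indexed by a possibly infinite set of \emph{modes} $\omega$. For a sequence
of modes $v=(\omega_1,\dots,\omega_k)$, put
$A_v=A(\omega_k)\cdots A(\omega_1)$, with $A_v=I$ if $k=0$. The
\emph{Markov parameters} of $S$ are
\[
h_S(\omega)=D(\omega),\qquad
h_S(\omega,v,\omega')=C(\omega')A_vB(\omega).
\]
Switched systems with the same modes and Markov parameters are
\emph{equivalent}. Let $\mathcal R(S)\subseteq\R^n$ be spanned by the
columns of all $A_vB(\omega)$, and $\mathcal O(S)\subseteq\R^n$ by the
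transposed rows of all $C(\omega)A_v$. Finally, put
\[
S^{P,Q}=\diag(P,I)\,S\,\diag(Q,I).
\]
\end{Notation}

\begin{Lemma}\label{lem:compress}
\textbf{(I)} If the columns of $U$ are an orthonormal basis of
$\mathcal R(S)$ or of $\mathcal O(S)$, then $S^{U^T,U}$ is equivalent to
$S$.

\textbf{(II)} If $\mathcal R(S)=\mathcal O(S)=\R^n$ and $S'$ is equivalent
to $S$, then there are matrices $P,Q$ such that $S=(S')^{P,Q}$ and
$A_v=PA'_vQ$ for all $v$. In particular, $PQ=I_n$.
\end{Lemma}

\begin{proof}
\textbf{(I)} The new Markov parameters arise from the old ones by inserting
$UU^T$ between consecutive factors. This changes nothing, because
$UU^TA_vB(\omega)=A_vB(\omega)$ in the first case and
$C(\omega)A_vUU^T=C(\omega)A_v$ in the second.

\textbf{(II)} Place finitely many matrices $A_vB(\omega)$ side by side to
obtain a matrix $R$ with a right inverse $R^+$. Stack finitely many
matrices $C(\omega)A_v$ to obtain a matrix $O$ with a left inverse $O^+$.
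Form $R',O'$ from $S'$ using the same indices. Then
\begin{align*}
OA_vR&=O'A'_vR', & OB(\omega)&=O'B'(\omega),\\
C(\omega)R&=C'(\omega)R', & D(\omega)&=D'(\omega),
\end{align*}
since every block of these matrices is a Markov parameter. Take $P=O^+O'$
and $Q=R'R^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wellposed}]
Let $H_l$ be row $l$ of $H$. By the mixed product rule, the LFT
\[
K'=\Bigl(F\otimes I,\ G\otimes I,\ \sum_{l=1}^NH_l\otimes S_l,\ S_0\Bigr)
\]
with projections $E_i\otimes I$ realizes $S_\Sigma$. Let
$K=(\cF,\cG,\cH,S_0)$ be a minimal realization. Attach to it, and likewise
to any LFT over $\{1,\dots,d\}$, the switched system
\[
T_K(i,j)=\begin{bmatrix}E_i\cF E_j&E_i\cG\\ \cH E_j&0\end{bmatrix},
\qquad 1\le i,j\le d.
\]
Its Markov parameter at $(i_0,j_0),\dots,(i_k,j_k)$ is
$Y_K(j_1\cdots j_k)$ if $k\ge1$ and $j_t=i_{t-1}$ for $t=1,\dots,k$, and is
zero otherwise. So two LFTs with feedthrough $S_0$ are formally equivalent
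exactly when their attached systems are equivalent.

Both $\mathcal R(T_K)$ and $\mathcal O(T_K)$ are spanned by vectors
supported in single blocks. For either space, $U$ in
Lemma~\ref{lem:compress}(I) can therefore be chosen block diagonal. Then
$T_K^{U^T,U}$ is attached to $(U^T\cF U,U^T\cG,\cH U,S_0)$, which thus
realizes $S_\Sigma$. As $K$ is minimal, $U$ is square.

Hence Lemma~\ref{lem:compress}(II) applies to $T_K$ and $T_{K'}$. Expanding
the powers of $\cF\Delta_\p=\sum_{i,j}\p_jE_i\cF E_j$, we get
\[
(\cF\Delta_\p)^k=P\bigl((F\Delta_\p)^k\otimes I\bigr)Q\longrightarrow0
\]
by stability of $M$. So $I-\cF\Delta_\p$ is invertible, and
\eqref{eq:neumann} and \eqref{eq:series} give \eqref{eq:static}.
\end{proof}

From now on we regard $S_\Sigma$ as a switched system with mode set $W$.
The next two lemmas relate it to $\Sigma$ and to $\M(\Sigma)$.

\begin{Lemma}\label{lem:span}
The models $\Sigma,\hat\Sigma$ are input-output equivalent if and only if
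the switched systems $S_\Sigma,S_{\hat\Sigma}$ are equivalent.
\end{Lemma}

\begin{proof}
Let $h$ be the Markov parameters of the switched system
$q\mapsto\sum_{l=0}^Nq_lS_l$ with modes $q\in\R^{N+1}$, and define $\hat h$
likewise. They are linear in each argument. Put
$\bar\psi=(\psi_0,\dots,\psi_N)^T$ and $s=(s_0,\dots,s_N)^T$. For $x(0)=0$,
iterating \eqref{eq:lpv} gives
\[
y(t)=\sum_{\tau=0}^t
h\bigl(\bar\psi(p(\tau)),\dots,\bar\psi(p(t))\bigr)u(\tau).
\]
So the first condition says that $h=\hat h$ whenever all arguments lie in
$\bar\psi(\PP)$. The second says the same for $s(W)$.

Both sets span $\R^{N+1}$. Indeed, a vector orthogonal to $s(W)$ is
orthogonal to $\bar\psi(\PP)$ by \eqref{eq:series}, and a vector orthogonal
to $\bar\psi(\PP)$ is zero by linear independence. By multilinearity, each
condition is equivalent to $h=\hat h$.
\end{proof}

\begin{Notation}
Any LFT $L$ over $\{0,\dots,d\}$, whether or not it comes from an FALPV
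model, can be partitioned in the pattern \eqref{eq:assoc}. Let $r(L)$ be
the size of its block $0$. Let $L^\circ$ be the LFT $(\cF,\cG,\cH,S_0)$
over $\{1,\dots,d\}$ assembled from the pieces of that partition. Then
\[
\dim L=r(L)+\dim L^\circ,
\]
and $Y_{L^\circ}$ is a switched system with mode set $W$ and state space
$\R^{r(L)}$. By construction, $r(\M(\Sigma))=\dim\Sigma$, and
$\M(\Sigma)^\circ$ is a minimal realization of $S_\Sigma$.
\end{Notation}

\begin{Lemma}\label{lem:cut}
Two LFTs $L,\hat L$ over $\{0,\dots,d\}$ are formally equivalent if and
only if the switched systems $Y_{L^\circ},Y_{\hat L^\circ}$ are equivalent.
\end{Lemma}

\begin{proof}
Every word over $\{0,\dots,d\}$ has the form $\nu_00\nu_10\cdots0\nu_k$
with $k\ge0$ and possibly empty $\nu_t\in W$. So it suffices to show that
$S=Y_{L^\circ}$ satisfies
\[
Y_L(\nu_00\nu_10\cdots0\nu_k)=h_S(\nu_0,\dots,\nu_k).
\]
Write $E_0=JJ^T$, where $J^T=[\,I_{r(L)}\ \ 0\,]$. By the definition of
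$L^\circ$,
\begin{align*}
S(\epsilon)&=\begin{bmatrix}J^T\sA J&J^T\sB\\ \sC J&\sD\end{bmatrix},\\
S(i_1\cdots i_m)&=\begin{bmatrix}J^T\sA\\ \sC\end{bmatrix}
E_{i_m}\sA\cdots\sA E_{i_1}\begin{bmatrix}\sA J&\sB\end{bmatrix}.
\end{align*}
In the product \eqref{eq:formal}, replace each $E_0$ by $JJ^T$ and cut
between $J$ and $J^T$. For $k\ge1$ the pieces are, from left to right, the
blocks $C(\nu_k),A(\nu_{k-1}),\dots,A(\nu_1),B(\nu_0)$ of $S$. For $k=0$
the only piece is $D(\nu_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Part 1.} By Lemma~\ref{lem:wellposed}, equation \eqref{eq:loop2}
has the unique solution
\[
\tilde z(t)=(I-\cF\Delta_{p(t)})^{-1}\cG
\begin{bmatrix}x(t)\\u(t)\end{bmatrix}.
\]
By \eqref{eq:static}, substituting it turns \eqref{eq:loop1} into
\eqref{eq:lpv}.

\textbf{Part 2.} By Lemmas~\ref{lem:span} and~\ref{lem:cut}, each of the
two conditions says that $S_\Sigma$ and $S_{\hat\Sigma}$ are equivalent.

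\textbf{Part 3.} We claim that if $\Sigma$ is minimal and $L$ is any LFT
formally equivalent to $\M(\Sigma)$, then
\begin{equation}\label{eq:claim}
r(L)\ge\dim\Sigma,\qquad \dim L^\circ\ge\dim\M(\Sigma)^\circ .
\end{equation}
Take $U$ as in Lemma~\ref{lem:compress}(I), for either
$\mathcal R(S_\Sigma)$ or $\mathcal O(S_\Sigma)$. The FALPV model with
matrices $S_l^{U^T,U}$ has the switched system $S_\Sigma^{U^T,U}$, so it is
equivalent to $\Sigma$ by Lemma~\ref{lem:span}. As $\Sigma$ is minimal, $U$
is square.

By Lemma~\ref{lem:cut}, $Y_{L^\circ}$ is equivalent to $S_\Sigma$. Hence
Lemma~\ref{lem:compress}(II) provides $P,Q$ with
\[
PQ=I_{\dim\Sigma},\qquad S_\Sigma=\diag(P,I)\,Y_{L^\circ}\diag(Q,I).
\]
The first identity gives $r(L)\ge\dim\Sigma$, since $P$ has $r(L)$ columns.
In the second, the two constant factors can be absorbed into the output,
input and feedthrough matrices of $L^\circ$. The result is a realization of
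$S_\Sigma$ of dimension $\dim L^\circ$. Since $\M(\Sigma)^\circ$ is a
minimal realization, \eqref{eq:claim} follows.

If $\Sigma$ is minimal, adding the two inequalities shows that $\M(\Sigma)$
is minimal. Conversely, let $\M(\Sigma)$ be minimal, and let $\hat\Sigma$
be a model of least dimension equivalent to $\Sigma$. By Part 2,
$\M(\Sigma)$ and $\M(\hat\Sigma)$ are formally equivalent. The second
inequality in \eqref{eq:claim}, applied to $\hat\Sigma$ and $L=\M(\Sigma)$,
yields
\[
\dim\Sigma-\dim\hat\Sigma\le\dim\M(\Sigma)-\dim\M(\hat\Sigma)\le0 .
\]
Thus $\Sigma$ is minimal.
\end{proof}

\section{Conclusions}

In the setting of \cite{PAM}, a single switched system $S_\Sigma$ describes
both the input-output behavior of an FALPV model and the formal behavior of
its associated LFT. Together with the classical reduction argument, this
proves all of \cite[Theorem 1]{PAM}. For a minimal model, the proof also
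shows that the associated LFT minimizes the size of the delay block and the
total size of the scheduling blocks separately, among all formally
equivalent LFTs.

\end{document}
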